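# How Many Experts Does Dynamic Expansion Need? Tight Bounds for Mixture of Experts in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic Mixture-of-Experts (MoE) model avoids forgetting in continual learning (CL) by freezing old experts and creating new ones, so its main cost is the size of the expert pool. Recent theory for linear regression states that some finite pool covers an infinite task stream, and bounds the errors on randomly drawn, well-separated tasks. We determine how large the pool must be. Suppose that, in hindsight, $K$ models in the unit ball fit all tasks to error $\delta$. With arbitrary features and task order, and without knowing $K$, a randomized inheritance rule achieves zero forgetting and expected generalization error at most $\delta+\epsilon$. It uses $\mathcal O(K\ln K/\epsilon^2)$ experts in expectation, in every dimension and at every horizon. For small $\epsilon$ and $4\le K\le e^{1/\epsilon^2}$ this is optimal up to a constant, even among learners that retrain their experts with unlimited replay. If every task must meet the tolerance with certainty, the answer becomes $\tilde\Theta(K^2/\epsilon^2)$, and deterministic learners can need exponentially many experts.

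## 1 Introduction

In continual learning a model receives tasks one at a time and must remain accurate on all of them. Shared parameters make this difficult, because fitting a new task overwrites what earlier tasks required (McCloskey & Cohen, 1989). MoE models limit this interference by sending different tasks to different experts. Dynamic MoE models also enlarge the pool when the existing experts perform poorly.

Anonymous (2027) formalized this design for linear regression through three operations: expansion, freezing and inheritance. Their Proposition 5.1 uses compactness to obtain a finite set of experts covering all tasks, but gives neither its size nor a way to build it online. Their Proposition 5.3 assumes $\Omega(K\ln K)$ experts for $K$ separated clusters, uniformly sampled tasks, and Gaussian features with a planted signal. It bounds forgetting and generalization error in terms of the realized expert loads, the fraction of frozen experts and the gaps between clusters. The number of experts needed for a prescribed error is left open.

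We answer this question without those distributional assumptions. The table gives the number of experts. Each upper bound comes with zero forgetting. The lower bounds hold already for $\delta=0$, in the parameter ranges stated in Section 5.

| Error at most $\delta+\epsilon$ | Sufficient | Necessary |
|---|---|---|
| In expectation | $\mathcal O(K\ln K/\epsilon^2)$ | $\Omega(K\min\{\ln K,\epsilon^{-2}\}/\epsilon^2)$ |
| On every task | $\mathcal O(K^2\ln K/\epsilon^2)$ | $\Omega(K^2/(\epsilon^2\ln^6(K/\epsilon)))$ |
| On every task, deterministic learner | $(2K)^{\mathcal O(1/\epsilon^2)}$ | $\exp(\Omega(\min\{K,\epsilon^{-2/5}\}))$ |

We make three contributions:

- We give an expansion rule for which the $K\ln K$ pool size is a conclusion rather than a hypothesis. Its error bound holds from the first round and contains no between-cluster term.
- We prove a matching lower bound for all learners that assign each task permanently to one expert. In the worst case, freezing experts at birth therefore costs only a constant factor.
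- We make the finite-cover result online and quantitative, with a bound that is tight up to logarithms, and we show that randomization is essential for it.

## 2 Related Work

**CL based on MoE.** Evron et al. (2022) and Lin et al. (2023) analyze forgetting for one linear model. Li et al. (2025) study a fixed pool with a learned gate, and Anonymous (2027), the closest work, lets this pool grow. Woo et al. (2026) bound a growing pool by the number of tasks that are far from all current experts. We compare with the best pool in hindsight and also prove lower bounds.

**Online Covering.** Doubling weights and rounding them randomly comes from online set cover (Alon et al., 2009; Buchbinder & Naor, 2009). Gupta et al. (2021) use renormalized weights. Korman (2004) pays $\mathcal O(K^2\log m)$ when $K$ of $m$ sets suffice, and our second rule is a continuous analogue of that result. Applied to a parameter grid, these methods give bounds that grow with the dimension, as do known bounds for online piercing (De et al., 2023). Doron-Arad & Naor (2026) and Levin (2026) prove information-theoretic lower bounds for randomized set cover, which are the discrete precedents for our quadratic bound. Their learner buys sets from a fixed list, whereas ours may place experts anywhere and move them later.

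**Other Tools.** Lemma 4.1 is the classical relaxation argument (Motzkin & Schoenberg, 1954). Indexing candidates by the rounds in which they update follows Ben-David et al. (2009), and our lazy resampling follows Geulen et al. (2010). The tree construction in Appendix E is related in spirit to lower bounds for weak nets (Matoušek, 2002).

## 3 Problem Setting and Framework Design

Norms are Euclidean for vectors and spectral for matrices. We write $[n]=\{1,\dots,n\}$, and $c>0$ denotes a sufficiently small absolute constant.

### 3.1 CL with Linear Regression Tasks

**Task Definition.** Round $t$ presents a nonzero matrix $X_t\in\mathbb R^{d\times s_t}$ and targets $y_t\in\mathbb R^{s_t}$. As in Eq. (9) of Anonymous (2027), the generalization error of $u\in\mathbb R^d$ on this task is
$$\mathcal G_t(u)=\|X_t^\top u-y_t\|/\|X_t\|.$$
This function is convex and 1-Lipschitz. The stream is arbitrary but does not depend on the learner's random choices. For a random stream, all results apply conditionally on it.

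**Task Diversity.** Fix $\delta\ge0$. Let $K_t$ be the least $K$ for which there are *centers* $c_1,\dots,c_K$ in the unit ball with
$$\min_{k}\mathcal G_\tau(c_k)\le\delta\quad\text{for all }\tau\le t.$$
We assume only that $K_t$ is finite. If $y_\tau=X_\tau^\top w_\tau$ and the ground truths $w_\tau$ form $K$ clusters of diameter at most $\delta$ in the unit ball, then $K_t\le K$.

### 3.2 Structure of the MoE Model

**Learners.** After seeing task $t$, a *learner* may create experts and change existing ones, using all past data. It then assigns the task permanently to one expert $m_t$. Let $M_t$ be the number of experts and $w_t^{(m)}$ their parameters after round $t$. A learner is *frozen* if its experts never change after creation.

**Metrics.** The average and worst-task errors are
$$G_t=\frac1t\sum_{\tau\le t}\mathcal G_\tau(w_t^{(m_\tau)}),\qquad G_t^{\max}=\max_{\tau\le t}\mathcal G_\tau(w_t^{(m_\tau)}).$$
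When the tasks have ground truths, the forgetting rate is
$$F_t=\frac1{t-1}\sum_{\tau<t}\Big(\|w_t^{(m_\tau)}-w_\tau\|^2-\|w_\tau^{(m_\tau)}-w_\tau\|^2\Big).$$
Every frozen learner has $F_t=0$.

### 3.3 Dynamic Expansion Rules

Both rules below are frozen and know only $\delta$ and $\epsilon\in(0,1]$. They start with the expert $0$ and, after any expansion, route each task to the expert with the smallest error.

**Inheritance.** Let $\Pi_t$ be the Euclidean projection onto $\{u:\mathcal G_t(u)\le\delta\}$. We call $\Pi_tu$ the *child* of $u$. For $\delta=0$ it is the usual minimum-change interpolation update. For a slack $\eta\in(0,1]$, put $C_t^\eta=\{u:\mathcal G_t(u)\le\delta+\eta\}$.

**Candidate Weights.** For a given $\eta$, we maintain a finitely supported measure on candidate parameters. Initially $x_0$ is the unit mass at $0$. After $n$ updates, $x_n$ has total mass $B_n=1+n\eta^2$.

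Suppose task $t$ arrives after $n-1$ updates. If $x_{n-1}(C_t^\eta)\ge1$, nothing changes. Otherwise the $n$-th update is
$$\nu_n=x_{n-1}|_{C_t^\eta}+\frac{(\Pi_t)_\#x_{n-1}}{B_{n-1}},\qquad x_n=\rho_n(x_{n-1}+\nu_n).\tag{1}$$
Here $(\Pi_t)_\#$ moves each atom to its child, and $\rho_n$ normalizes the total mass to $B_n$. Thus, before normalization, successful candidates double their weight and the children share one unit of new weight.

**Rule I.** Run (1) separately for every slack $\eta_j=2^{j-1}\epsilon\le1$, where $j\ge0$. At each update of copy $j$, add to the pool an independent Poisson sample with intensity $\lambda_j\nu_n$, where $\lambda_j=2(j+1)$.

**Rule II.** Keep a guess $\kappa$, initially $1$, and a measure $\mu$ on $\kappa$-tuples of candidates, initially the unit mass at $(0,\dots,0)$. One tuple is *active*. A tuple *fails* task $t$ if none of its entries lies in $C_t^\epsilon$. In each round:

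1. Replace each failing tuple by the $\kappa$ tuples obtained by applying $\Pi_t$ to one entry. Each receives a fraction $1/(2\kappa)$ of the parent's mass.
2. If the total mass falls below $(2\kappa)^{-\kappa/\epsilon^2}$, double $\kappa$, reinitialize $\mu$ and the active tuple, and process task $t$ again. Existing experts remain in the pool.
3. If the active tuple failed, redraw it so that its unconditional law is the normalized $\mu$ (see Appendix C). Add its entries to the pool.

## 4 Analysis of Expert Inheritance

### 4.1 Useful Lineages Are Short

**Lemma 4.1.** *(Progress) Let $\|c_k\|\le1$. Start at $u=0$ and repeatedly replace $u$ by $\Pi_tu$, each time for a task with $\mathcal G_t(c_k)\le\delta$ and $u\notin C_t^\eta$. At most $\eta^{-2}$ replacements are possible.*

The proof is in Appendix A. If the center serving each task were known, $K_t/\eta^2$ expansions would suffice. The difficulty is to choose parents without this information.

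### 4.2 Weighted Inheritance Finds the Lineages

**Lemma 4.2.** *(Bounded Growth) Suppose (1) has made $n$ updates by the end of round $t$. Then*
$$n\le12K_t\ln(12K_t)/\eta^2.$$
*Each $\nu_i$ has total mass less than $2$. Moreover, either $0\in C_t^\eta$ or $\sum_{i\le n}\nu_i(C_t^\eta)\ge1$.*

The proof is also in Appendix A. Not knowing the centers costs only a factor of order $\ln(2K_t)$. The slowly increasing mass $B_n$ lets the procedure adapt to $K_t$ without an extra factor $\ln(1/\eta)$.

**Computation.** No useful lineage has more than $\lfloor\eta^{-2}\rfloor$ projections. An atom already at this depth may therefore pass its child's weight to $\Pi_t0$, without affecting the proof. This leaves at most $\sum_{i\le\eta^{-2}}\binom ni=(2K_t)^{\mathcal O(1/\eta^2)}$ atoms, which is polynomial in $K_t$ for a fixed tolerance. Adding all of them to the pool, with $\eta=\epsilon$, gives the deterministic upper bound in the table.

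## 5 Analysis of Forgetting and Generalization

For the lower bounds, a *$K$-stream* is a stream with $y_t=X_t^\top w_t$ and at most $K$ distinct ground truths, all in the unit ball. The learner may know $K$, $\epsilon$ and the horizon.

### 5.1 The Optimal Pool Size for Expected Error

**Proposition 5.1.**

*(1) On every stream and for every $t$, Rule I satisfies*
$$F_t=0,\qquad\mathbb E[G_t]\le\delta+\epsilon,\qquad\mathbb E[M_t]\le\frac{350\,K_t\ln(12K_t)}{\epsilon^2}.$$
*The error bound also holds in expectation for each individual task.*

*(2) Let $K\ge4$ and $\epsilon\le c$. There are $d$ and $T$ such that any learner with $\mathbb E[G_T]\le\epsilon$ on all $K$-streams in $\mathbb R^d$ has, on one of them,*
$$\mathbb E[M_T]\ge\frac{c\,K\min\{\ln K,\epsilon^{-2}\}}{\epsilon^2}.$$

The proof is in Appendix B. Part (1) replaces the trajectory-dependent bounds in Proposition 5.3 of Anonymous (2027) by a prescribed tolerance. Part (2) shows that its dependence on both $K$ and $\epsilon$ is optimal for $K\le e^{1/\epsilon^2}$.

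### 5.2 Covering Every Task of an Infinite Stream

**Proposition 5.2.**

*(1) On every stream and for every $t$, Rule II satisfies $F_t=0$ and $G_t^{\max}\le\delta+\epsilon$ with certainty, and*
$$\mathbb E[M_t]\le12K_t^2\ln(4K_t)/\epsilon^2.$$

*(2) Let $K\ge4$ and $\epsilon^2\ln^5(K/\epsilon)\le c$. There are $d$ and $T$ such that any learner with $G_T^{\max}\le\epsilon$ almost surely on all $K$-streams in $\mathbb R^d$ has, on one of them,*
$$\mathbb E[M_T]\ge\frac{cK^2}{\epsilon^2\ln^6(K/\epsilon)}.$$

The two parts are proved in Appendices C and F. If $\sup_tK_t<\infty$, monotone convergence extends both upper bounds on $\mathbb E[M_t]$ to the entire infinite stream.

The quadratic cost arises only on long streams. For a known horizon $T$, run one copy of (1) with slack $\epsilon$ and sampling rate $\ln T$, and add $\Pi_t0$ whenever no expert meets the tolerance. By Lemma 4.2, each round needs this repair with probability at most $1/T$. Hence $\mathbb E[M_T]\le2+24K_T\ln(12K_T)\ln T/\epsilon^2$.

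Under distributional assumptions, more can be said.

**Corollary 5.3.** *There is a frozen rule that satisfies Proposition 5.2(1), with twice the bound on the pool size, and has the following properties when $y_t=X_t^\top w_t$.*

*(1) Suppose that each $X_t$ has a column that is a nonzero multiple of $w_t$, as in the data model of Anonymous (2027). If the ground truths form $K$ clusters of diameter at most $\delta+\epsilon$, then $M_t\le2K$.*

*(2) Suppose that $X_t$ has $s\le d$ columns with i.i.d. centered Gaussian entries, independent of $w_t$ and of the past. With conditional probability at least $1-(M_{t-1}+1)e^{-s/4}$, either the pool expands in round $t$ or $\|w_t^{(m_t)}-w_t\|\le6\sqrt{d/s}\,(\delta+\epsilon)$.*

The proof is in Appendix D. In the earlier data model, $2K$ experts thus give zero forgetting and error at most the cluster diameter from the first round.

### 5.3 Limitations of Deterministic Expansion

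**Proposition 5.4.** *For all $K$ and $\epsilon$ there are $d$ and $T$ such that any deterministic learner with $G_T^{\max}\le\epsilon$ on all $K$-streams in $\mathbb R^d$ has, on one of them,*
$$M_T\ge c\exp\big(c\min\{K,\epsilon^{-2/5}\}\big).$$

The proof is in Appendix G. For $\epsilon=K^{-5/2}$, Rule II uses $\mathcal O(K^7\ln K)$ experts in expectation, while every deterministic learner needs $e^{\Omega(K)}$.

## 6 Conclusion

Expansion, freezing and randomized inheritance reach any prescribed excess error with a pool whose size does not depend on the dimension or the horizon. In the stated ranges, the optimal size is $\Theta(K\ln K/\epsilon^2)$ for expected error and $\tilde\Theta(K^2/\epsilon^2)$ for a guarantee on every task.

**Limitations.** Our rules route by residual error, so they do not describe the training of a softmax gate. We count deployed experts and not the auxiliary candidates, which can be exponentially numerous. Apart from Corollary 5.3(2), error is measured on each task's own features. The lower bounds use worst-case features in high dimension, and the deterministic bounds do not match. We report no experiments.

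## A Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Since $\mathcal G_t$ is 1-Lipschitz, $u\notin C_t^\eta$ implies $\|u-\Pi_tu\|>\eta$. The map $\Pi_t$ projects onto a closed convex set containing $c_k$, so
$$\|\Pi_tu-c_k\|^2\le\|u-c_k\|^2-\eta^2.$$
The initial squared distance is at most $1$. □

*Proof of Lemma 4.2.* Write $K=K_t$ and $D=\eta^{-2}\ge1$. The total mass $|\nu_i|$ lies in $[1,2)$ and $\rho_i=B_i/(B_{i-1}+|\nu_i|)$. Hence
$$e^{-2/B_{i-1}}\le\rho_i\le1.$$
In particular, $x_n\le x_0+\sum_{i\le n}\nu_i$. This proves the last assertion if round $t$ makes no update. If it does make one, the children alone give $\nu_n(C_t^\eta)\ge1$.

Since $\sum_{i\le n}1/B_{i-1}\le1+D\ln B_n$, we also have $\prod_{i\le n}\rho_i\ge e^{-2}B_n^{-2D}$.

Assign each update to a center that fits its task to error $\delta$, and let center $k$ receive $n_k$ updates. Follow an atom $u$, starting at $0$. At an update assigned to $k$, say in round $\tau$, there are two cases.

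- If $u\in C_\tau^\eta$, stay at $u$. Its mass at least doubles before normalization.
- Otherwise move to $\Pi_\tau u$. Its mass before normalization is at least $1/B_n$ times the previous mass of $u$.

At all other updates stay at $u$, whose mass does not decrease before normalization. By Lemma 4.1 there are at most $D$ moves. Therefore
$$B_n\ge x_n(\{u\})\ge2^{n_k-D}B_n^{-D}\cdot e^{-2}B_n^{-2D}.$$
Taking logarithms and using $D\ge1$ gives $n_k\le D(4+6\ln B_n)$. Summing over $k$ yields $B_n=1+n/D\le5K+6K\ln B_n$. Substituting $\ln B_n\le B_n/(12K)+\ln(12K)-1$, we obtain $B_n\le12K\ln(12K)$. Finally, $n\le DB_n$. □

## B Proof of Proposition 5.1

### B.1 Upper Bound

The measures in (1) depend only on the stream. The experts sampled by copy $j$ up to round $t$ therefore form a Poisson process with intensity $\lambda_j\sum_i\nu_i$.

Let $Z=(\mathcal G_t(w_t^{(m_t)})-\delta)_+$. The expert $0$ ensures $Z\le1$. Together with Lemma 4.2, this gives $\mathbb P(Z>\eta_j)\le e^{-\lambda_j}$ for every $j\ge0$. Thus
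$$\mathbb E[Z]\le\eta_0+\sum_{j\ge0}\eta_je^{-\lambda_j}=\frac\epsilon2\Big(1+\frac{1}{e^2-2}\Big)\le\epsilon.$$
The experts are frozen, so this bound persists in later rounds. Lemma 4.2 also gives
$$\mathbb E[M_t]\le1+\sum_{j\ge0}2\lambda_j\frac{12K_t\ln(12K_t)}{\eta_j^2}=1+192\cdot\frac{16}9\cdot\frac{K_t\ln(12K_t)}{\epsilon^2},$$
which is at most the stated bound. □

### B.2 Lower Bound

In all lower bounds, we specify a task by a nonempty proper affine subspace $A$. The columns of $X$ are an orthonormal basis of its normal space, chosen as a function of $A$, and $y=X^\top w$ for any $w\in A$. The data reveal only $A$, and $\mathcal G(u)=\operatorname{dist}(u,A)$.

**Centers.** Put
$$n=\lfloor\log_2K\rfloor-1,\qquad a=480\epsilon,\qquad L=\lfloor1/(2a^2)\rfloor\ge1,\qquad J=\min\{n,L\}.$$
Let $\mathcal K=\{\pm1\}^n$, with coordinatewise multiplication. A parameter has blocks $w^0\in\mathbb R^J$ and $w^1,\dots,w^L\in\mathbb R^{\mathcal K}$.

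Draw $\xi^1,\dots,\xi^L\in\mathcal K$ whose first $J$ entries are independent uniform signs and whose other entries are $1$. The centers are
$$c_{k,\theta}=a\big(\theta(k_1,\dots,k_J),\,e_{k\xi^1},\dots,e_{k\xi^L}\big),\qquad k\in\mathcal K,\ \theta=\pm1.$$
There are at most $K$ of them, and their squared norm is $a^2(J+L)\le1$. Define reindexed blocks by $\tilde w^\ell(k)=w^\ell(k\xi^\ell)$.

**Stream.** Present the $T=LJ2^n$ tasks $(\ell,j,i)\in[L]\times[J]\times\mathcal K$ in lexicographic order. Call $\ell$ the *stage*, $(\ell,j)$ the *batch*, $i$ the *tag* and $k=i\xi^\ell$ the *owner*. The task consists of the equations
$$w^\ell=ae_i,\qquad w^0_j=a,\qquad k_1w_1^0=\dots=k_{j-1}w^0_{j-1},\qquad\tilde w^1=\dots=\tilde w^{\ell-1}.$$
It contains $c_{k,k_j}$, so this is a $K$-stream. The tasks of batch $(\ell,j)$ depend only on the signs preceding $\xi^\ell_j$. After we fix the learner's random choices, the same is true of their routing.

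**Clashes.** Split each expert's sequence of tasks into consecutive *runs* of five, with the last run possibly incomplete. Consider successive tasks $(\ell,j,i)$ and $(\ell',j',i')$ of a run, with owners $k$ and $k'$. They *clash* in any of these cases:

- $\ell=\ell'$ and $i\ne i'$;
- $\ell=\ell'$, $i=i'$ and $k_j\ne k_{j'}$;
- $\ell<\ell'$ and $k_{j'}\ne k'_{j'}$.

Outside the first case, whether the pair clashes is decided by the fair sign $\xi^{\ell'}_{j'}$, which is still hidden when the later task is routed. A run undergoes at most one such test per batch, since tasks in one batch have different tags. It undergoes at most four tests in total. Conditionally on a run being opened in a given round, all its successive pairs therefore clash with probability at least $1/16$.

There are at least $T/5$ runs, of which at most $M_T$ are incomplete. So the expected number of complete runs in which all successive pairs clash is at least $T/80-\mathbb E[M_T]$.

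**Each such run contains a task with error at least $a/3$.** Suppose that the expert's final parameter $u$ has error below $a/3$ on all five tasks. Either three of them share a stage, or the run meets three stages.

In the first case, take three successive tasks of one stage. Their tags agree, since $\sqrt2a>2a/3$. Write their second indices as $j<j'<j''$. The first two tasks give $u^0_j,u^0_{j'}>2a/3$, and their clash gives $k_j\ne k_{j'}$. The third task then requires $w^0_j+w^0_{j'}=0$. Its error is at least $(u^0_j+u^0_{j'})/\sqrt2>a/3$, a contradiction.

In the second case, take successive tasks in stages $\ell<\ell'$ and a further task in a stage after $\ell'$. The clash gives $k\ne k'$. Since $\tilde u^\ell$ and $\tilde u^{\ell'}$ are within $a/3$ of $ae_k$ and $ae_{k'}$, respectively,
$$\|\tilde u^\ell-\tilde u^{\ell'}\|>(\sqrt2-2/3)a.$$
The further task requires these blocks to be equal. Its error exceeds $(\sqrt2-2/3)a/\sqrt2>a/3$, again a contradiction.

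Averaging over the stream and the learner's random choices gives
$$\epsilon\ge\mathbb E[G_T]\ge\frac a3\Big(\frac1{80}-\frac{\mathbb E[M_T]}T\Big).$$
Hence $\mathbb E[M_T]\ge LJ2^n/160$, and some fixed stream attains this bound. □

## C Proof of Proposition 5.2(1)

Fix a guess $\kappa$, and let $p_t$ be the fraction of mass that fails task $t$. Step 1 multiplies the total mass by $1-p_t/2$. The normalized mass of each non-failing tuple therefore does not decrease.

Subtract the non-failing part of the old normalized measure from the new normalized measure. The difference is nonnegative and has mass $p_t$. In Step 3 we draw from this difference divided by $p_t$. By induction, the active tuple has the required law and is redrawn with probability $p_t$. After Step 1 every tuple has an entry in $C_t^\epsilon$, which proves the error guarantee.

Over the rounds in which the guess is retained, the threshold in Step 2 gives $\sum_tp_t\le2\kappa\ln(2\kappa)/\epsilon^2$. Each redraw adds at most $\kappa$ experts. A fresh guess survives its first round, because its mass remains at least $1/2$.

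A guess $\kappa\ge K_t$ is not abandoned by round $t$. To see this, follow the initial tuple. Whenever it fails, pass to the tuple that projects entry $k$, where $c_k$ is a center fitting the current task. Lemma 4.1 allows at most $\kappa/\epsilon^2$ such steps, so this tuple keeps mass at least $(2\kappa)^{-\kappa/\epsilon^2}$.

All guesses are thus powers of two below $2K_t$, and
$$\mathbb E[M_t]\le1+\frac{2\ln(4K_t)}{\epsilon^2}\cdot\frac43(2K_t)^2\le\frac{12K_t^2\ln(4K_t)}{\epsilon^2}.\qquad\square$$

## D Proof of Corollary 5.3

Simulate Rule II in the background and start with an empty pool. Expand only when no deployed expert lies in $C_t^\epsilon$. In that case deploy two experts: a background expert in $C_t^\epsilon$, and the longest of the vectors $y_{t,i}X_{t,i}/\|X_{t,i}\|^2$ over the nonzero columns $X_{t,i}$. Each expansion uses a new background expert, so the pool size at most doubles.

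(1) These vectors are the projections of $w_t$ onto the lines spanned by the columns. One of the lines contains $w_t$, so the longest projection is $w_t$ itself. This expert meets the tolerance on the whole cluster. Each cluster therefore causes at most one expansion.

(2) Scale the entries to have variance one. For fixed $v\ne0$, the chi-squared Chernoff bound gives
$$\mathbb P\big(\|X_t^\top v\|<\sqrt s\,\|v\|/2\big)\le(e^{3/4}/4)^{s/2}\le e^{-s/4}.$$
Also, $\mathbb P(\|X_t\|>\sqrt d+\sqrt s+x)\le e^{-x^2/2}$ for $x\ge0$ (Davidson & Szarek, 2001). Take $x=\sqrt s$ and a union bound over the experts present before round $t$. With the stated probability, each such expert $u$ satisfies $\|u-w_t\|\le6\sqrt{d/s}\,\mathcal G_t(u)$. □

## E A Tree Construction

An expert might serve many tasks by averaging their possible solutions. The following construction prevents this.

Let $N\ge K\ge64$ be powers of two, and put
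$$b=2^{32}N^6,\quad h=\log_2(Kb)+1,\quad\gamma=2^{-12}/h,\quad q=\lceil\gamma^{-1}\ln(8N)\rceil,\quad a=3q\epsilon.$$
Then $h=\mathcal O(\ln N)$ and $q=\mathcal O(\ln^2N)$.

Let $V$ be the node set of a complete binary tree with $Kb$ leaves. Each root-to-leaf path has $h$ nodes. The $K$ subtrees rooted at depth $\log_2K$ are called *branches*. A *word* consists of one leaf from each branch. A set $R\subseteq V$ *cuts* a leaf if it meets the path from the root to that leaf.

A *unit flow* is a function $f:V\to\mathbb R$ that equals $1$ at the root and, at each internal node, equals the sum of its values at the two children. The indicator $f_z$ of the path to a leaf $z$ is a unit flow. Define
$$A(R)=\{af:\ f\text{ is a unit flow and }f|_R=0\}.$$
This affine subspace contains $af_z$ for every leaf $z$ that $R$ does not cut.

A *signature* is either a single leaf or a set of $q$ nodes.

**Lemma E.1.** *If $u\in\mathbb R^V$ is within $\epsilon$ of $af$ for a unit flow $f$, then there is a signature on which $|u(v)|\ge2\epsilon$. This signature is disjoint from every $R$ with $\operatorname{dist}(u,A(R))\le\epsilon$.*

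*Proof.* Let $H$ be the set of nodes $v$ such that $|f|\ge1/q$ at $v$ and at all its ancestors. It contains the root. If $H$ contains a leaf, take that leaf. Otherwise exactly $|H|+1$ nodes outside $H$ have their parent in $H$. Their flows sum to $1$, and each is smaller than $1/q$ in absolute value. Hence $|H|\ge q$, and we take any $q$ nodes of $H$.

On the chosen signature, $|u(v)|\ge a/q-\epsilon=2\epsilon$. On $R$ we have $|u(v)|\le\epsilon$, which gives the second assertion. □

A word is *close* to a set $U$ of leaves if at least $K/8$ of its leaves lie in $U$. Let $R_0$ contain each node independently with probability $\gamma$. Call $R_0$ *mild* if its nodes above the branches cut off fewer than $K/4$ branches. Call a word *damaged* if the nodes of $R_0$ inside the branches cut at least $K/4$ of its leaves. If $R_0$ is mild, every undamaged word has more than $K/2$ leaves that $R_0$ does not cut.

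**Lemma E.2.**

1. *If $|U|\le N^3$, a uniformly random word is close to $U$ with probability at most $2^{-K}b^{-4}$.*
2. *The set $R_0$ is mild with probability at least $1-2^{-10}$.*
3. *A fixed word is damaged with probability at most $4^{-K}$.*
4. *A fixed set of $q$ nodes is disjoint from $R_0$ with probability at most $1/(8N)$.*

*Proof.* For (1), a union bound over sets of branches gives $2^K(N^3/b)^{K/8}=2^{-K}b^{-K/16}$. Each path meets $R_0$ with probability at most $\gamma h=2^{-12}$, so Markov's inequality gives (2). Independence between branches gives the bound $2^K(2^{-12})^{K/4}$ in (3). Part (4) follows from $(1-\gamma)^q\le e^{-\gamma q}$. □

## F Proof of Proposition 5.2(2)

Round $K$ down to a power of two, and let $N$ be the least power of two that is at least $K^2/\epsilon^2$. With the notation of Appendix E, put
$$Q=N^5,\qquad P=\lfloor K/\log_2Q\rfloor,\qquad L=\lfloor1/(a^2h)\rfloor.$$
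If $K<64$ or $P=0$, then $K=\mathcal O(\ln(K/\epsilon))$ and Proposition 5.1(2) already gives the claim. Assume otherwise. The hypothesis on $\epsilon$ ensures $L\ge1$. It suffices to prove $\mathbb E[M_T]\ge LPK/8$.

**A code.** There are words $z(\omega)$, $\omega\in[Q]^P$, with the following property:
$$\text{if }|U|\le N^3,\text{ then }z(\omega)\text{ is close to }U\text{ for at most }|U|\text{ indices }\omega.\tag{2}$$
Indeed, choose the $Q^P\le2^K$ words independently and uniformly. For $1\le n\le N^3$, Lemma E.2(1) bounds the probability that some $n$-set is close to $n$ of them by
$$(Kb)^n(2^K)^n(2^{-K}b^{-4})^n\le b^{-2n}.$$
These bounds sum to less than $1$.

**Stream.** Parameters have $L$ blocks in $\mathbb R^V$. Draw independent uniform $\omega^1,\dots,\omega^L\in[Q]^P$, and call $z(\omega^\ell)$ the *true word* of stage $\ell$. Block $\ell$ of center $c_k$ is $af_z$, where $z$ is the leaf of this word in branch $k$. Thus $\|c_k\|^2=La^2h\le1$.

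Stage $\ell$ has $P$ phases. A word $z(\omega)$ is *live at step $i$*, for $i\le P+1$, if $\omega$ agrees with $\omega^\ell$ in its first $i-1$ entries. In phase $i$, go in a fixed order through all $R\subseteq V$ that leave some leaf of every word live at step $i$ uncut. For each such $R$, present the task requiring that

- block $\ell$ lies in $A(R)$, and
- each earlier block vanishes on all leaves outside its true word.

The true word is always live, so every task contains a center. Repeat the last task as needed to give all streams a common length $T$. Fix the learner's random choices.

**Lists.** During a stage, the *list* of an expert is the set of signatures disjoint from every $R$ routed to it so far in that stage. Lists only shrink. Suppose that $G_T^{\max}\le\epsilon$ and that the expert receives a task in stage $\ell$. Lemma E.1, applied to block $\ell$ of its final parameter, then gives a signature that stays in the list throughout the stage.

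An expert is *narrow* if its list contains no $q$-set and at most $N^2$ leaves. Let $Y_i$ be the union of the lists of the narrow experts at the end of phase $i$, and let $Y_0=\varnothing$.

Call phase $i$ *exceptional* if at most $N$ experts exist at its end and some word live at step $i+1$ is close to $Y_i$. The set $Y_i$ is determined before $\omega^\ell_i$ influences the stream, and $|Y_i|\le N^3$ when there are at most $N$ experts. By (2), a phase is exceptional with probability at most $N^3/Q=N^{-2}$. There are $LP\le N$ phases, so with probability at least $1/2$ none is exceptional.

On this event we show that $M_T\ge LPK/4$. Since $LPK\le N$, we may assume $M_T\le N$.

**Representatives.** At the end of phase $i$, choose one signature from the list of each expert used so far in the stage, in the following order.

1. For each narrow expert, choose a leaf of the true word if its list contains one, and any leaf of its list otherwise.
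2. For each expert whose list contains a $q$-set, choose such a set.
3. Treat the remaining experts one at a time. By (2), at most $N$ code words are close to the set of leaves chosen so far. Together they contain at most $NK\le N^2$ leaves. The expert's list has more than $N^2$ leaves, so choose one outside these words.

Let $U$ be the final set of chosen leaves. We claim that some word $z$ live at step $i$ has more than $K/2$ leaves in $U$.

Suppose not. By Lemma E.2, there is a mild $R_0$ that damages no code word and meets every chosen $q$-set, because the total failure probability is at most $2^{-10}+2^{-K}+1/8$. Then $R=R_0\cup U$ leaves a leaf of every live word uncut, so it was presented in this phase. But $R$ meets the representative of the expert that received it. This contradicts the definition of a list.

**Counting experts.** Step 3 can add a leaf of $z$ only while fewer than $K/8$ of its leaves have been chosen. Had it added any, $z$ would finish with at most $K/8$ leaves in $U$. So all leaves of $z\cap U$ represent narrow experts, and they lie in $Y_i$.

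No phase is exceptional. Fewer than $K/8$ of these leaves therefore lie in $Y_{i-1}$, because $z$ is live at step $i$. Fewer than $K/8$ lie in the true word, because that word is live at step $i+1$.

More than $K/4$ leaves remain, and they represent distinct experts. Each of these experts first became narrow in phase $i$, since its leaf is not in $Y_{i-1}$. By Step 1, its list contains no leaf of the true word. Block $\ell$ of its final parameter therefore has absolute value at least $2\epsilon$ at a leaf outside the true word. Its error on every task of a later stage is at least $2\epsilon$, so it receives none of them.

Thus each phase accounts for more than $K/4$ experts, and no expert is counted twice. This gives $\mathbb E[M_T]\ge LPK/8$, and some fixed stream attains the bound. □

## G Proof of Proposition 5.4

The claim is trivial when $\min\{K,\epsilon^{-2/5}\}$ is bounded by a constant. Otherwise replace $K$ by the largest power of two not exceeding $\min\{K,c\epsilon^{-2/5}\}$, which we may assume is large.

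Use Appendix E with $N=2^{K/2}$. Then $h=\mathcal O(K)$ and $q=\mathcal O(K^2)$, so $a^2h\le1$ and $8qN\le N^3$. The number $S$ of signatures satisfies $\ln S=\mathcal O(K^3)$. Hence
$$T=N\lceil1+2\gamma^{-1}\ln S\rceil=\mathcal O(K^42^{K/2})<2^{K-1}.$$

We build the stream by simulating the learner. For each expert label in $[N]$, keep the list of signatures disjoint from all sets $R$ routed to it so far. In each round, let $U$ collect the single leaves of all lists that contain fewer than $8q$ single leaves. Then $|U|\le N^3$. We choose $R_0$ with four properties.

- It meets at least half the $q$-sets in every list. By Lemma E.2(4), Markov's inequality and a union bound, this fails with probability at most $1/4$.
- It contains at least a fraction $\gamma/2$ of the single leaves in every list having at least $8q$ of them. By the Chernoff bound, this fails with probability at most $Ne^{-\gamma q}\le1/8$.
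- It is mild. This fails with probability at most $2^{-10}$.
- It damages at most a fraction $2^{-K}$ of all words. By Lemma E.2(3) and Markov's inequality, this fails with probability at most $2^{-K}$.

Such an $R_0$ exists. Present the task $A(R)$ with $R=R_0\cup U$. The set $R$ meets at least a fraction $\gamma/2$ of every list. A word that is undamaged and not close to $U$ keeps an uncut leaf. By Lemma E.2(1), this holds for all but a fraction $2^{1-K}$ of the words.

Since $T2^{1-K}<1$, some word has an uncut leaf in every round. The $K$ vectors $af_z$ given by its leaves lie in the unit ball, so the result is a $K$-stream.

If $M_T\le N$, some expert receives at least $T/N$ tasks. Its list then has size at most $Se^{-\gamma T/(2N)}<1$ and is empty. By Lemma E.1, no parameter has error at most $\epsilon$ on all its tasks, a contradiction. Therefore $M_T>2^{K/2}$. □
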